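# Stable and Prescribed Periodic Behaviors in Constrained Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical discrete-time agents with input saturation under a linear consensus protocol with position gain $\alpha$ and velocity gain $\beta$. The graphs are undirected, weighted, and such that consensus is locally exponentially stable. For double integrators with $0<\alpha<\beta<\frac32\alpha$, we show that periodic behaviors can be prescribed through the graph alone. Take finitely many periodic motions of $n$ agents, with accelerations strictly below the saturation level. Then there is one graph, containing these agents and many auxiliary ones, on which each motion occurs exactly, as part of a periodic solution that is exponentially stable in the relative states. The ratio $\frac32$ is sharp. We also show, for double integrators and for planar neutrally stable agents, that under explicit gain and degree conditions one agent with many weak links sustains a stable oscillation.

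## I. Introduction

A network is useful as an oscillator only if its oscillation is stable and has the required shape. Smale [5] showed that diffusive coupling can make identical stable systems oscillate. Conditions for this were given in [6], and conditions for chaos in [7]. In these works the coupling destabilizes an equilibrium. Methods that aim at a given waveform use directed, signed interconnections [8] or put a model of the signal into the controllers [9].

Yang, Meng, Dimarogonas and Johansson [1], [2] found another source of oscillation, namely input saturation in a discrete-time consensus protocol. For double integrators with $0<\alpha<\beta<\frac32\alpha$, and for a class of neutrally stable agents, they constructed periodic solutions in which two groups of agents apply opposite square waves. They left open whether periodic behaviors are stable, and whether they arise from other initial states. Protocols that achieve global consensus, and so exclude such behaviors, are given in [3], [10]. For a single feedback loop, the ratio $\frac32$ appears in [4], stable periodic counterexamples to the Kalman conjecture in [11], and necessary conditions for periodic solutions in [12].

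This paper answers both questions of [1], on graphs for which consensus itself is locally exponentially stable. There are two contributions.

1. For both models, stable oscillations exist. Under explicit gain and degree conditions they occur on every graph in which one agent has many weak links (Theorem 1). The solutions of [1], when strictly saturated, are not attracting.
2. For double integrators with any fixed gains $0<\alpha<\beta<\frac32\alpha$, any finite list of periodic motions that strictly respect the input bound is produced exactly and stably by designated agents of one suitable graph (Theorem 2).

The second is the main result. For $\beta\ge\frac32\alpha$ the same class of graphs has no nonconstant periodic solution (Proposition 1). Thus, as $\beta/\alpha$ drops below $\frac32$, the available oscillations change from none to all that the actuator strictly permits.

## II. Preliminaries and Notations

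A graph on $\mathcal V=\{1,\dots,N\}$ has weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and degrees $d_i=\sum_j a_{ij}$. Its Laplacian $L$ has largest eigenvalue $\lambda_N\ge\max_i d_i$.

We write $y^+$ for $y(k+1)$, and $Z$ for the shift $(Zy)(k)=y(k+1)$. A sequence is *$m$-antiperiodic* if $Z^my=-y$. Scalar $P$-periodic sequences are identified with $\mathbb R^P$, and a bar denotes the mean over one period. A matrix is *Schur* if its eigenvalues lie in the open unit disc. A periodic matrix sequence, or the linear system it defines, is *stable* if its product over one period is Schur.

## III. Two Multi-agent Models

As in [1], agent $i$ has state $z_i=(x_i,v_i)^{\mathsf T}$ and obeys

$$z_i^+=Az_i+B\sigma(u_i),\qquad u_i=\sum_j a_{ij}(y_j-y_i),\qquad y_i=Kz_i, \tag{1}$$

where $B=(0,1)^{\mathsf T}$, $K=(\alpha,\beta)$ and $\sigma(u)=\operatorname{sign}(u)\min\{1,|u|\}$. Put $A_\lambda=A-\lambda BK$.

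In the *double integrator case*,

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad 0<\alpha<\beta,\qquad \gamma:=\beta-\alpha,\qquad \kappa:=\frac4{\beta+\gamma}.$$

In the *neutrally stable case*, with $0<|a|<1$,

$$A=\begin{bmatrix}0&1\\-1&2a\end{bmatrix},\qquad 0<-\alpha<\operatorname{sign}(a)\beta,\qquad \kappa:=\frac{2(1+|a|)}{|\alpha|+|\beta|}.$$

The characteristic polynomials of $A_\lambda$ are $(\xi-1)^2+\lambda(\beta\xi-\gamma)$ and $\xi^2-(2a-\lambda\beta)\xi+1+\lambda\alpha$, respectively. By Jury's test, in both cases $A_\lambda$ is Schur exactly when $0<\lambda<\kappa$. Local exponential stability of consensus is therefore equivalent to the following.

**Assumption 1.** The graph is connected and $\lambda_N<\kappa$.

Adding a common free motion $A^kz_0$ to all agents leaves the inputs unchanged, so stability must refer to relative states.

**Definition 1.** A periodic solution $z^*$ is *exponentially stable* if there are $C>0$ and $\varrho<1$ such that, for every solution $z$ starting close enough to $z^*(0)$, the deviation $\tilde z=z-z^*$ satisfies $\|\tilde z_i(k)-\tilde z_j(k)\|\le C\varrho^k\|\tilde z(0)\|$ for all $i,j,k$.

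Call a periodic solution *regular* if $|u_i(k)|\ne1$ for all $i,k$. Set $D_i(k)=1$ if $|u_i(k)|<1$, and $D_i(k)=0$ otherwise. Near a regular solution we have exactly

$$\tilde z_i^+=A\tilde z_i-D_i(k)B(L\tilde y)_i. \tag{2}$$

Hence it is exponentially stable if and only if (2) is stable modulo common free motions.

**Remark 1.** If the saturation inequalities in [1] hold strictly, then $D_i\equiv0$ for all $i$ and (2) reads $\tilde z_i^+=A\tilde z_i$. Those solutions are therefore not attracting.

## IV. Main Results

Let $s_m$ be the $m$-antiperiodic square wave equal to $1$ for $0\le k<m$. Let $z^m$ be the $m$-antiperiodic solution of $z^+=Az+Bs_m$, which is the motion used in [1]. Define

$$q_m=Kz^m,\qquad \mu_m=\min_k\{-s_m(k)q_m(k)\}.$$

In the neutrally stable case we use only $m=2$. There $z^2(0)=\frac1{2a}(1,-1)^{\mathsf T}$ and $\mu_2=(|\beta|-|\alpha|)/(2|a|)$.

In the double integrator case $z^m(0)=(m/4,-m/2)^{\mathsf T}$ and

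$$q_m(k)=\alpha\Bigl(\frac m4+\frac{k(k-m-1)}2\Bigr)+\beta\Bigl(k-\frac m2\Bigr),\qquad 0\le k\le m. \tag{3}$$

Suppose $m\ge2$ and $\beta<\frac32\alpha$, that is, $\gamma<\alpha/2$. Evaluating the convex function (3) at $k=0$, $m-2$ and $m-1$ gives

$$\mu_m=-q_m(m-1)=\frac{(3\alpha-2\beta)m}4+\gamma,\qquad -q_m(k)\ge\mu_m+\gamma(m-1)\quad(0\le k\le m-2). \tag{4}$$

### A. Stable Behaviors in Both Models

If only one agent saturates, it acts as a leader for the others. The resulting localized oscillation resembles the discrete breathers of [13].

**Theorem 1.** *Consider either the double integrator case with $\beta<\frac32\alpha$ and $m\ge2$, or the neutrally stable case with $m=2$. Let $1/\mu_m<d_*<\kappa_*<\kappa$. There is $\eta>0$, independent of $N$, with the following property. On every connected graph with*

$$\lambda_N\le\kappa_*,\qquad d_1\ge d_*,\qquad \max_j a_{1j}\le\eta,$$

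*system (1) has an exponentially stable solution of least period $2m$, in which agent 1 is always saturated and no other agent ever is. The solution starting from $z_1(0)=z^m(0)$ and $z_j(0)=0$, $j\ne1$, converges to it.*

**Proof.** Constants $C$ below do not depend on the graph. Let $M$ be $L$ without its first row and column, and let $b=(a_{1j})_{j\ne1}=M\mathbf 1$. The eigenvalues of $M$ lie in $(0,\kappa_*]$, and

$$\|b\|^2\le\eta\kappa,\qquad b^{\mathsf T}M^{-1}b=d_1\le\kappa.$$

**Step 1.** Let agent 1 follow $z^m$, and remove the saturation from the other agents. Expand in an orthonormal eigenbasis of $M$, and let $b_\lambda$ be the coefficient of $b$ along a basis vector with eigenvalue $\lambda$. The state of that mode is $b_\lambda w$, where $w^+=A_\lambda w+Bq_m$.

The matrix $I+A_\lambda^m$ is invertible for all $\lambda\in[0,\kappa_*]$, including $\lambda=0$. So there is an $m$-antiperiodic solution $w^*$, bounded uniformly in $\lambda$. The solution starting from zero is $w^*(k)-A_\lambda^kw^*(0)$.

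We have $\sup_k\|A_\lambda^k\|\le C\lambda^{-1/2}$ on $(0,\kappa_*]$. For small $\lambda$ this follows from Sylvester's formula, since the two eigenvalues lie in the unit disc and are at least $\sqrt\lambda/C$ apart. For the remaining $\lambda$ it follows by compactness. Thus both solutions satisfy $|Kw(k)|\le C\lambda^{-1/2}$.

**Step 2.** Let $y'=(y_j)_{j\ne1}$. For both solutions, the inputs of agents $2,\dots,N$ satisfy $\|bq_m-My'\|\le C\|b\|$. Moreover $u_1=-d_1q_m+b^{\mathsf T}y'$, and

$$|b^{\mathsf T}y'|\le C\sum b_\lambda^2\lambda^{-1/2}\le C\|b\|\,(b^{\mathsf T}M^{-1}b)^{1/2}.$$

Hence $|u_j|\le C\sqrt\eta$ for $j\ne1$, and $s_mu_1\ge d_*\mu_m-C\sqrt\eta$. For small $\eta$ both are therefore solutions of (1). The antiperiodic one is regular, and the other converges to it.

**Step 3.** In (2) we have $D_1\equiv0$ and $D_j\equiv1$ for $j\ne1$. The differences $\tilde z_j-\tilde z_1$ evolve by $I\otimes A-M\otimes BK$, which is Schur. ∎

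**Remark 2.** For double integrators $\mu_m\to\infty$, so $d_*$ may be arbitrarily small. For example, fix $0<d_*<\kappa/2$ and give every edge the weight $d_*/\Delta$, where $\Delta$ is the largest number of neighbors of an agent. Then every connected graph with $\Delta$ large enough has a stable oscillation. In the neutrally stable case, $1/\mu_2<\kappa$ holds exactly when $(1+2|a|)|\alpha|<|\beta|$.

### B. Prescribed Behaviors in the Double Integrator Case

Call a periodic sequence $(x,v)$ a *feasible motion* if $x^+=x+v$ and $|v^+-v|<1$ at all times. Every periodic motion of an agent satisfies these conditions with $\le$ in place of $<$.

**Theorem 2.** *Consider the double integrator case with $0<\alpha<\beta<\frac32\alpha$. Let $z_i^l$, for $1\le i\le n$ and $1\le l\le R$, be feasible motions. There is an undirected weighted graph on $N>n$ agents, satisfying Assumption 1, such that for each $l$ system (1) has an exponentially stable periodic solution with*

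$$z_i(k)=z_i^l(k)\qquad\text{for all }k\ge0\text{ and }1\le i\le n.$$

The proof rests on three lemmas. The first shapes signals in a directed network. The second builds stars that generate the raw signals. Many stars are needed, but two permanently saturated agents would drift apart under perturbation. We therefore arrange that each hub leaves saturation at rare instants, and the third lemma shows that these instants suffice for stability.

A periodic output $y=(\beta Z-\gamma)x$ determines the periodic state of an agent, because $\gamma<\beta$. It also determines the applied input:

$$\sigma(u)=Wy,\qquad W=(Z-1)^2(\beta Z-\gamma)^{-1}.$$

Feasible $P$-periodic motions thus correspond to the open convex set

$$\mathcal U=\{y\in\mathbb R^P:\|Wy\|_\infty<1\}.$$

For $0<\lambda<\kappa$, the operator $W+\lambda$ is invertible, since $A_\lambda$ is Schur.

Put $d_\circ=2/\beta<\kappa$. A *cascade* is a finite acyclic directed network whose roots carry given $P$-periodic signals. Each other node is an agent with input $\sum_j w_{ij}(y_j-y_i)$, where $w_{ij}\ge0$ and $\sum_j w_{ij}=d_\circ$. A signal is *generated* from a set $E_0$ if it is the output of a node in a regular $P$-periodic solution of a cascade whose root signals lie in $E_0$, and in which $A_{d_\circ D_i(k)}$ is stable for every non-root node $i$.

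**Lemma 1.** *Let $P\ge2$ be such that $A_{d_\circ}^{P-1}A$ is Schur. Let $E_0\subset\mathbb R^P$ consist of zero-mean signals and be invariant under shifts and sign change. Suppose that $E=\operatorname{span}E_0$ contains a signal $y_0$ satisfying*

$$(Wy)(0)=1,\qquad |(Wy)(k)|<1\quad\text{for }k\not\equiv0\pmod P. \tag{5}$$

*Then every signal in $\mathcal U$ is generated from $E_0$.*

**Proof.** Let $\mathcal R$ be the set of generated signals and $\mathcal C$ its convex hull. Both are invariant under shifts and sign change. With $\rho=\gamma/\beta$, expansion gives

$$\Pi:=I+\frac W{d_\circ}=\frac12Z+\frac\rho2I+\frac{(1-\rho)^2}2\sum_{j\ge1}\rho^{j-1}Z^{-j}.$$

The coefficients are positive and sum to one. So $\Pi$ is a doubly stochastic matrix with positive entries, and it commutes with $W$. Consequently $\Pi\mathcal U\subset\mathcal U$, $\Pi y_0\in\mathcal U$, and $\Pi^ty\to\bar y$ as $t\to\infty$.

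Let $\delta_0$ be the periodic unit pulse at $0$. We have two rules.

- (R1) If $y\in\mathcal U$ and $\Pi^ty\in\mathcal C$ for some $t\ge1$, then $y\in\mathcal R$.
- (R2) If $y$ satisfies (5) and $\Pi y+\eta\delta_0\in\mathcal C$ for some $\eta>0$, then $y\in\mathcal R$.

For (R1) with $t=1$, add a node listening to the convex combination $\Pi y$. With output $y$, its input is $d_\circ(\Pi y-y)=Wy$, as required. Induction gives the general case. For (R2), the new node has input $Wy+d_\circ\eta\delta_0$, whose saturation is $Wy$. Its period matrix is $A_{d_\circ}^{P-1}A$.

The set $\mathcal C$ contains a neighborhood of $0$ in $E$, and $\Pi E\subset E$. So (R1) gives $E\cap\mathcal U\subset\mathcal R$. For small $\eta>0$ put

$$y=t_\eta y_0-\eta\Pi^{-1}\delta_0,\qquad t_\eta=1+\eta(W\Pi^{-1}\delta_0)(0).$$

Then $y$ satisfies (5) and $\Pi y+\eta\delta_0=t_\eta\Pi y_0\in E\cap\mathcal U$. By (R2), $y\in\mathcal R$. The span of $\mathcal R$ therefore contains $\Pi^{-1}\delta_0$ and all its shifts, so it is $\mathbb R^P$. Since $\mathcal C$ is symmetric and convex, $0\in\operatorname{int}\mathcal C$.

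Now fix $\eta>0$ with $\Pi y_0+\eta\delta_0\in\mathcal U$, and suppose that a constant signal $c$ lies in $\operatorname{int}\mathcal C$. By (R1), every signal in $\mathcal U$ with mean $c$ is in $\mathcal R$. Hence (R2) applies to $y_0+c-\eta/P$. Averaging its shifts gives $c-\eta/P\in\mathcal C$, and so $c-\eta/(2P)\in\operatorname{int}\mathcal C$. By iteration, symmetry and convexity, every constant lies in $\operatorname{int}\mathcal C$. Now (R1) gives $\mathcal U\subset\mathcal R$. ∎

Let $T$ be a common period of the prescribed motions. Let $n_1<\dots<n_5$ be consecutive odd primes, so that $n_5\le16n_1$ by Bertrand's postulate. We use the ten half-periods

$$m=hn_j,\qquad h\in\{1,2T\},\quad 1\le j\le5.$$

The *companions* of $m$ are the four other half-periods $m'$ with the same $h$. Put

$$f_m=\sum_{m'}q_{m'},\qquad H=hn_1\cdots n_5,\qquad P=4Tn_1\cdots n_5.$$

Then $H$ is an odd multiple of $m$ and of its companions, and $2H$ divides $P$.

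An *$m$-star* consists of a hub joined to $m^3$ leaves by edges of weight $p=p_m$. Write $d=m^3p$. Suppose the leaves have a common state and are unsaturated, and an external term $e$ is added to the hub input. Then $r=z_{\rm hub}-z_{\rm leaf}$ satisfies

$$r^+=A_pr+B\sigma(u_{\rm hub}),\qquad u_{\rm hub}=e-dKr,\qquad u_{\rm leaf}=pKr. \tag{6}$$

**Lemma 2.** *If $n_1$ is large enough, then for each of the ten $m$ there is $p>0$ with $p+d<d_\circ$ such that the following hold.*

*(a) With $e=0$, the star has a solution with hub output $q_m$ and leaf output $q_m-g_m$, where $g_m=(W+p)^{-1}s_m$. Here $|u_{\rm leaf}|<1$ and $s_mu_{\rm hub}\ge1$, with equality exactly at the* critical steps *$k\equiv-1\pmod m$.*

*(b) Among the critical steps, $s_mf_m$ attains its minimum on exactly one residue class $k\equiv k_m\pmod H$. This minimum is less than $-4\mu_m-2$.*

*(c) Let $D(k)$ be the indicator of that class (an* active *star), or let $D\equiv1$ (an* idle *star). Consider*

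$$\tilde z^+=A\tilde z+BD(e-dK\tilde r),\qquad \tilde r^+=A_{p+dD}\,\tilde r+BDe. \tag{7}$$

*The sequence $A_{p+dD(k)}$ is stable. There are $H$-periodic $J(k)$ and $b(k)$ such that $\zeta=\tilde z+J\tilde r$ obeys*

$$\zeta^+=A\zeta+b(k)e,\qquad\text{and}\qquad 0<\alpha B^{\mathsf T}\bar b<K\bar b. \tag{8}$$

*For an active star, the periodic response $\tilde r$ to a periodic $e$ satisfies $|dK\tilde r(k)|\le\frac12\|De\|_\infty$ whenever $D(k)=1$.*

**Proof.** Asymptotic notation refers to $n_1\to\infty$ with $\alpha,\beta,T$ fixed.

(a) On $m$-antiperiodic sequences $\|(Z-1)^{-1}\|_\infty\le m/2$. Hence $W^{-1}=\alpha(Z-1)^{-2}+\beta(Z-1)^{-1}$ and $q_m=W^{-1}s_m$ have norms $O(m^2)$.

Let $0\le p\le2/(m^3\mu_m)$, so that $p=O(m^{-4})$. The antiperiodic response of (6) to $\sigma(u_{\rm hub})=s_m$ is $Kr=g_m$. From $g_m=q_m-pW^{-1}g_m$ we get $\|g_m-q_m\|_\infty=O(1)$.

The continuous function $p\mapsto-m^3p\,g_m(m-1)$ runs from $0$ to $2+o(1)$ on this interval. Choose $p$ where it equals $1$. Then $p\asymp m^{-4}$, $d\asymp m^{-1}$ and $u_{\rm leaf}=O(m^{-2})$. The gap $\gamma(m-1)$ in (4) exceeds the $O(1)$ errors, so $s_mu_{\rm hub}>1$ at all noncritical steps.

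(b) Both $s_m$ and $f_m$ are $H$-antiperiodic. Modulo $H$, the critical steps are represented once each by $k=m-1+2mt$, with $t$ taken modulo $H/m$. At these steps $s_m=1$.

Let $m'=hn_{j'}$ be a companion. As $t$ varies modulo $n_{j'}$, the step $k$ runs once, modulo $2m'$, through a residue class modulo $2h$. By the Chinese remainder theorem, the four companions vary independently. So it suffices to show that $q_{m'}$ has a unique minimizer modulo $2m'$ on such a class.

By (4), $q_{m'}$ is negative on $[0,m')$ and positive on $[m',2m')$. By (3), equal values at distinct $k,k'\in[0,m')$ would require $k+k'=m'+1-2\beta/\alpha$. This is impossible, since $2<2\beta/\alpha<3$. Finally, the minimum of $q_{m'}$ on the class is $-\alpha m'^2/8+O(m')$, whereas $\mu_m=O(m)$.

(c) For an idle star take $J=-\frac d{p+d}I$, which gives $b=\frac p{p+d}B$.

For an active star, note that the eigenvalues of $A_p$ are complex conjugates of modulus $\sqrt{1-p\gamma}$. Triangularizing $A_p$ gives

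$$\vartheta:=\|A_p^{H-1}\|\le CH(1-p\gamma)^{(H-2)/2}.$$

Since $H\asymp m^5$ and $pH\asymp m$, we have $H\vartheta\to0$. In particular $A_p^{H-1}A_{p+d}$ is Schur. The transition matrix $\Phi$ of $A_{p+dD(k)}$ satisfies

$$\|\Phi(k_m+tH,k_m+1)\|\le(C\vartheta)^t,\qquad t\ge1. \tag{9}$$

Summing (9) over $t$ proves the last assertion. Now define

$$J(k)=-d\sum_{j\ge k}D(j)A^{k-j-1}BK\,\Phi(j,k).$$

The series converges, and $J(k+1)A_{p+dD(k)}=AJ(k)+dD(k)BK$. This gives the recursion in (8), with $b(k)=D(k)(I+J(k+1))B$. By (9), $\|J(k_m+1)\|=O(H\vartheta)$, so $H\bar b\to B$. The inequalities in (8) follow from $0<\alpha<\beta$. ∎

The third lemma concerns the $P$-periodic system

$$\begin{aligned}Y^+&=Y+\alpha V+\epsilon\,b_Y(k)e, & V^+&=V+\epsilon\,b_V(k)e,\\ \varphi^+&=G(k)\varphi+\epsilon G'(k)e+\epsilon e^1(k), & e&=e^0(k)-\Sigma_\epsilon Y+G''(k)\varphi.\end{aligned} \tag{10}$$

**Lemma 3.** *Let $b_Y,b_V$ be diagonal and independent of $\epsilon$, with $\bar b_V$ and $\Gamma=\bar b_Y-\alpha\bar b_V$ positive definite. Let the other coefficients be smooth in $\epsilon$, with $G$ stable at $\epsilon=0$. Let $\Sigma_0$ be symmetric positive semidefinite, and let $\Sigma_\epsilon$ vanish on $\ker\Sigma_0$. Then for all small $\epsilon>0$, system (10) with $e^0=0$ and $e^1=0$ is stable when $Y$ and $V$ are taken modulo $\ker\Sigma_0$.*

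**Proof.** If not, there is a nonzero Floquet solution $\xi^k(Y,V,\varphi)(k)$, with $(Y,V,\varphi)$ periodic, $|\xi|\ge1$ and $|\arg\xi|\le\pi/P$. The number $\xi$ is bounded uniformly in $\epsilon$. Represent $Y$ in $(\ker\Sigma_0)^\perp$, and write $e$ for the periodic factor of the input.

Stability of $G$ gives $\|\varphi\|\le C\epsilon\|e\|$, and hence $e=-\Sigma_0Y+O(\epsilon)\|Y\|$. If $Y=0$, the whole solution vanishes. So we normalize $\|Y\|=1$. Eliminating $V$ gives, modulo the kernel,

$$(\xi Z-1)^2Y=\epsilon\bigl[(\xi Z-1)(b_Ye)+\alpha b_Ve\bigr].$$

For each $P$-th root of unity $\omega\ne1$, the number $|\xi\omega-1|$ is bounded away from zero. Hence $Y=\bar Y+O(\epsilon)$. Taking means,

$$(\xi-1)^2\bar Y+\epsilon\bigl[\xi\alpha\bar b_V+(\xi-1)\Gamma\bigr]\Sigma_0\bar Y=O(\epsilon^2)\pmod{\ker\Sigma_0}.$$

Multiply by $\bar Y^*\Sigma_0$, where $*$ denotes conjugate transpose, and divide by $\bar Y^*\Sigma_0\bar Y$. This gives

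$$(\xi-1)^2+\epsilon\eta_1\xi+\epsilon\eta_2(\xi-1)=O(\epsilon^2),$$

with $\eta_1,\eta_2$ in a fixed compact subset of $(0,\infty)$.

The quadratic on the left has conjugate roots of modulus $\sqrt{1-\epsilon\eta_2}$, at a distance of order $\sqrt\epsilon$ from each other. A point with $|\xi|\ge1$ is at least $\epsilon/C$ from both roots and at least $\sqrt\epsilon/C$ from one of them. So the left side has modulus at least $\epsilon^{3/2}/C^2$, a contradiction for small $\epsilon$. ∎

These estimates are uniform if the coefficients also depend smoothly on a parameter in a compact set, with $b_Y$, $b_V$ and $\Sigma_0$ fixed.

**Proof of Theorem 2.** Fix $n_1$ so large that Lemma 2 holds and $A_{d_\circ}^{P-1}A$ is Schur.

**Step 1: Sources.** A *bank* has one *source* for each pair $(m,\tau)$ with $0\le\tau<P$, carrying the signal $Z^\tau q_m$. Sources $(m,\tau)$ and $(m',\tau)$ of one bank are companions if $m$ and $m'$ are.

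Each source feeds a single agent, its *buffer*, with weight $p_m$. The buffer behaves like a leaf, so it is unsaturated and has output $Z^\tau(q_m-g_m)$. Let $E_0$ be the set of buffer outputs. They have zero mean, and $E_0$ is invariant under shifts and sign change.

The signal $\psi_m=\frac12(s_m-Z^{-1}s_m)$ equals $(-1)^{k/m}$ when $m\mid k$, and is zero otherwise. So the shifts of $s_m$ span all $m$-antiperiodic sequences. The same is true of the shifts of $q_m-g_m=pW^{-1}(W+p)^{-1}s_m$. Hence $\operatorname{span}E_0$ contains

$$y_0=\frac1{10}\sum_mW^{-1}\psi_m.$$

We have $|(Wy_0)(k)|=1$ only if the ten numbers $k/m$ are integers of equal parity. Since $k/n_j=2T\cdot k/(2Tn_j)$, they must all be even, which means $P\mid k$. Thus $y_0$ satisfies (5), and Lemma 1 applies.

**Step 2: A directed design.** Take $R$ banks, and put $y_i^l=Kz_i^l\in\mathcal U$. Since $W\Pi^ty\to0$, we can choose $t\ge1$ with $R\,\Pi^ty_i^l\in\mathcal U$ for all $i,l$. For each $(i,l)$, choose a simplex with $P+1$ vertices in $\mathcal U$ that contains $R\,\Pi^ty_i^l$ in its interior. Generate these vertices from the buffers of bank $l$, using Lemma 1.

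For each $i$, add a chain of $t$ nodes, whose last node is *output $i$*. Each chain node after the first listens to its predecessor with weight $d_\circ$. The first listens to the vertices of all $R$ simplices. Its weights on simplex $(i,l)$ are $d_\circ\theta_i^l/R$, where $\theta_i^l$ is a probability vector.

In *mode $l$*, bank $l$ carries its signals, while the other banks and their cascades are at zero. Let $\theta^*$ collect the barycentric coordinates of the points $R\,\Pi^ty_i^l$. For $\theta=\theta^*$, chain $i$ in mode $l$ carries $\Pi^{t-1}y_i^l,\dots,\Pi y_i^l,y_i^l$, all of which lie in $\mathcal U$.

Restrict $\theta$ to a small closed ball about $\theta^*$ on which the weights stay positive and the chains stay unsaturated. The map $\Theta_0$ from $\theta$ to the list of all outputs in all modes is the restriction of an affine bijection between spaces of dimension $nRP$.

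Finally, add a *mirror copy* of the whole network, with the same weights and all signals negated. We call the resulting solutions *nominal*. Let $S$ be the set of all sources and $F$ the set of all other nodes. A vector is *odd* if exchanging the two copies changes its sign.

**Step 3: The undirected graph.** Assign nonnegative integer levels $\ell_i$ that strictly decrease along directed edges, with the outputs at level $0$, all buffers at a level $\Lambda-1$, and all sources at level $\Lambda$. Let $Q$ be a large integer and put $\epsilon=1/Q$.

- Replace each $i\in F$ by a *class* of $Q^{\ell_i}$ agents. Replace each source $(m,\tau)$ by a class of $Q^\Lambda$ copies of the $m$-star. All further edges of a star attach to its hub.
- For each directed edge $j\to i$ of weight $w_{ij}$, join every member of class $i$ to every member of class $j$ with weight $w_{ij}Q^{-\ell_j}$.
- For distinct sources $j,j'$, join every hub of class $j$ to every hub of class $j'$ with weight $\epsilon c_{jj'}Q^{-\Lambda}$.

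Here $c_{jj'}=c_jc_{j'}/\sum_{i\in S}c_i$, increased by $1$ if $j$ and $j'$ are companions. The numbers $c_j>0$ depend only on the half-period of $j$, and are fixed in Step 4. The $n$ outputs of the first copy are agents $1,\dots,n$.

For an edge $j\to i$, a member of class $i$ sees class $j$ with total weight $w_{ij}$. A member of class $j$ sees class $i$ with total weight only $w_{ij}\epsilon^{\ell_j-\ell_i}$. The corresponding off-diagonal block of $L$ has norm $w_{ij}\epsilon^{(\ell_j-\ell_i)/2}$.

The number of classes is fixed. So $L$ is within $O(\sqrt\epsilon)$ in norm of a direct sum of star Laplacians and scalars $d_\circ$ or $p_m$. Thus $\lambda_N\le d_\circ+O(\sqrt\epsilon)<\kappa$ for large $Q$. The graph is connected, so Assumption 1 holds.

When the members of each class move together, the edges outside the stars act through a matrix $\mathcal L$ on $S\cup F$ with zero row sums. This is the usual quotient by an equitable partition. It is polynomial in $(\epsilon,\theta)$, and its $S$-rows are $\epsilon$ times fixed rows. At $\epsilon=0$, the block $\mathcal L_{FF}$ is triangular with positive diagonal. Define

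$$X=-\mathcal L_{FF}^{-1}\mathcal L_{FS},\qquad \epsilon\Sigma_\epsilon=\mathcal L_{SS}+\mathcal L_{SF}X.$$

Then $X\mathbf 1=\mathbf 1$ and $\Sigma_\epsilon\mathbf 1=0$. At $\epsilon=0$, the row of $X$ at a buffer selects its source, so the buffer terms in $\Sigma_0$ cancel. Hence $\Sigma_0$ is the symmetric Laplacian with weights $c_{jj'}>0$, and its kernel is spanned by $\mathbf 1$.

**Step 4: Tuning the hubs.** Fix a mode $l$. The stars of bank $l$ and of its mirror are active, and the others are idle. Let $\epsilon e_j^0$ be the external input of hub $j$ computed from the nominal signals. These are odd, so $\sum_{j\in S}c_jy_j=0$. Therefore $e_j^0=0$ for an idle star. For an active star, up to its shift and sign,

$$e_j^0=f_m-(4+c_j)q_m-p_mg_m.$$

This signal is $H$-antiperiodic. At critical steps,

$$s_me_j^0=s_mf_m+(4+c_j)\mu_m+m^{-3}.$$

By Lemma 2(b), for any $\nu\in(0,1)$ we can choose $c_j>0$ so that this equals $-\nu$ when $k\equiv k_m\pmod H$. At the other critical steps it is then at least $\delta-\nu$, where $\delta>0$ does not depend on $\nu$.

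Let $r^0$ be the periodic response $\tilde r$ of (7) to $e_j^0$. Since $\|De_j^0\|_\infty=\nu$, we have $\|dKr^0\|_\infty\le C_0\nu$, with $C_0$ independent of $\nu$. Fix $\nu<\delta/(1+C_0)$. Together with the last assertion of Lemma 2(c), this gives

$$s_m(e_j^0-dKr^0)\ \begin{cases}<0,&k\equiv k_m\pmod H,\\ >0,&\text{at all other critical steps.}\end{cases} \tag{11}$$

This choice of $c_j$ does not depend on $l$, $\theta$ or $\epsilon$.

**Step 5: A periodic solution.** We first freeze the saturation pattern. Replace $\sigma(u)$ by $u$ at the steps declared linear, and by its nominal value $\pm1$ at all other steps. For an active hub, the linear steps are those with $D=1$ in Lemma 2(c), suitably shifted. For every other agent, they are its nominally unsaturated steps.

Consider solutions in which the members of each class, and the leaves of each star, move together. The input of an isolated active hub is exactly $s_m$ at its critical steps. Hence the deviations of each star from nominal obey (7), with external input $\epsilon e_j$.

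Let $\tilde z_F$ be the deviation of the nodes in $F$, and introduce

$$Y_j=K\zeta_j,\qquad V_j=B^{\mathsf T}\zeta_j,\qquad \varphi=\bigl(\tilde r,\ \tilde z_F-(X\otimes I)\zeta\bigr).$$

By the definition of $X$, the inputs of the nodes in $F$ do not depend on $(Y,V)$ in these coordinates. The frozen system therefore has the form (10), with $b_Y=\operatorname{diag}(Kb_j)$ and $b_V=\operatorname{diag}(B^{\mathsf T}b_j)$. The term $\epsilon e^1$ is the effect of the nominal signals through the backward weights.

At $\epsilon=0$, the matrix $G$ is block triangular. Its diagonal blocks are $A_{p+dD(k)}$ for stars, $A_p$ for buffers, and $A_{d_\circ D_i(k)}$ for the other nodes. All of them are stable. With (8) and Step 3, the hypotheses of Lemma 3 hold.

The coefficients respect the mirror symmetry and the forcing is odd, so we may look for an odd solution. Substitute $V=\epsilon\hat V$ and $\varphi=\epsilon\hat\varphi$. For $\epsilon\ne0$, periodicity is equivalent to

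$$\sum_{k=0}^{P-1}b_Ve=0,\qquad \sum_{k=0}^{P-1}(\alpha\hat V+b_Ye)=0,\qquad \hat\varphi(P)=\hat\varphi(0). \tag{12}$$

This is a square linear system for $(Y,\hat V,\hat\varphi)(0)$, smooth in $(\epsilon,\theta)$ up to $\epsilon=0$.

At $\epsilon=0$, the sequence $Y$ is constant and the first equation reads $P\bar b_V\Sigma_0Y=\sum b_Ve^0$. The right side vanishes, because for each star $b$ is $H$-periodic and $e^0$ is $H$-antiperiodic. Since $\Sigma_0$ is injective on odd vectors, $Y=0$. The other two equations then determine $\hat V(0)$ and $\hat\varphi(0)$ uniquely.

So (12) is nonsingular for small $\epsilon$. It yields a periodic solution, continuous in $\theta$, with $(Y,V,\varphi)=O(\epsilon)$ and $e=e^0+O(\epsilon)$ uniformly in $\theta$.

It remains to check the frozen pattern. All strict nominal inequalities persist for small $\epsilon$. At a critical step of an active hub,

$$s_mu_{\rm hub}=1+\epsilon\,s_m(e_j^0-dKr^0)+O(\epsilon^2).$$

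By (11), this lies in $(0,1)$ at the linear steps and exceeds $1$ at the others. We have thus obtained a regular periodic solution of (1).

**Step 6: Exact outputs.** Let $\Theta_\epsilon(\theta)$ list the outputs of these solutions in all $R$ modes. It is continuous, and $\Theta_\epsilon=\Theta_0+O(\epsilon)$ uniformly. Let $\Theta_0'$ be the linear part of $\Theta_0$. For small $\epsilon$, the map

$$\theta\mapsto\theta^*-(\Theta_0')^{-1}\bigl(\Theta_\epsilon(\theta)-\Theta_0(\theta)\bigr)$$

sends the parameter ball into itself. By Brouwer's theorem it has a fixed point, and there $\Theta_\epsilon(\theta)=\Theta_0(\theta^*)$. With these weights, agent $i$ has output $y_i^l$ in mode $l$, and hence state $z_i^l$.

**Step 7: Stability.** Connections between classes are complete and have equal weights. Hence the state space of (2) is a direct sum of invariant subspaces of four kinds.

1. *Deviations on the leaves of one star that sum to zero.* These evolve by the Schur matrix $A_p$.
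2. *Deviations on one class $i\in F$ that sum to zero.* These evolve by $A-D_i(k)\mathcal L_{ii}BK$, an $O(\epsilon)$ perturbation of a stable sequence.
3. *Deviations on the stars of one class that sum to zero, with the leaves of each star equal.* Each star obeys (7) with external input $-\mathcal L_{jj}K\tilde z$. This is the unforced system (10), with $\varphi=\tilde r$ and the positive scalar $\Sigma=\mathcal L_{jj}/\epsilon$. It is stable by Lemma 3.
4. *Deviations that are equal within each class, with the leaves of each star equal.* These obey the unforced system of Step 5, now without the restriction to odd vectors. By Lemma 3 it is stable modulo $Y,V\in\operatorname{span}\mathbf 1$, which are exactly the common free motions.

All thresholds on $\epsilon$ are uniform in $\theta$, and there are finitely many modes. So one sufficiently large $Q$ works in every step. ∎

**Remark 3.** The prescribed agents may have any period, including an odd one, and any phases and mean positions. They may even rest at arbitrary distinct positions. The auxiliary agents have period $P$, which is in general much larger than $T$. The construction uses a very large $N$ and tuned weights, and it gives no useful bound on the basins of attraction.

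### C. Sharpness of the Gain Condition

The following is a direct use of the classical Jury–Lee multiplier argument [14]. The saturation inequality below is also used in [10].

**Proposition 1.** *Consider the double integrator case with $\beta\ge\frac32\alpha$. Under Assumption 1, every periodic solution has all agents at rest at one point.*

**Proof.** Let $s=\sigma(u)$ along a $P$-periodic solution. Then $(u_i-s_i)(s_i-s_i^+)\ge0$ at all times. Periodicity of $v$ gives $\bar s=0$. At a $P$-th root of unity $\omega\ne1$, the Fourier coefficients satisfy $\hat u=-L\hat s/W(\omega)$. Summing over agents and time, Parseval's identity gives

$$\sum_{\omega\ne1}\operatorname{Re}\Bigl[(1-\omega^{-1})\,\hat s^*\bigl(I+L/W(\omega)\bigr)\hat s\Bigr]\le0.$$

For an eigenvalue $\lambda$ of $L$, with $c=\operatorname{Re}\omega$,

$$\operatorname{Re}\bigl[(1-\omega^{-1})(1+\lambda/W(\omega))\bigr]=1-c+\lambda(\gamma c-\alpha/2).$$

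This is affine in $c$. It is nonnegative at $c=1$ because $\gamma\ge\alpha/2$, and positive at $c=-1$ because $\lambda<\kappa$. So it is positive for every $\omega\ne1$. Hence $s=0$ and $u=0$. Periodicity then forces $v=0$, and $Lx=0$. ∎

## V. Illustrative Examples

Stable oscillations do not require a large network. Both examples use the gains of the examples in [1], on a star with $N=7$ agents, hub 1 and edge weight $p$, so that $\lambda_N=7p$. The hub follows $z^2$, the leaves move together, and $r$ is as in (6) with $d=6p$ and $e=0$.

### A. Double Integrator Case

Take $\alpha=0.4$, $\beta=0.42$ and $p=1$. Then $\lambda_N=7<\kappa=100/11$. Substitution gives

$$r(0)=\tfrac1{3121}(1950,-3950)^{\mathsf T},\qquad r(1)=\tfrac1{3121}(-2000,50)^{\mathsf T},\qquad r(2)=-r(0).$$

At $k=0,1$, the hub inputs are $5274/3121$ and $4674/3121$, and the leaf inputs are $-879/3121$ and $-779/3121$. Only the hub saturates, and it does so strictly. By Step 3 in the proof of Theorem 1, this solution of period 4 is exponentially stable.

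### B. Neutrally Stable System Case

Take $a=\frac12$, $\alpha=-\frac12$, $\beta=2$ and $p=\frac16$. Then $\lambda_N=\frac76<\kappa=\frac65$, and

$$r(0)=\tfrac1{65}(84,-108)^{\mathsf T},\qquad r(1)=\tfrac1{65}(-108,-84)^{\mathsf T},\qquad r(2)=-r(0).$$

The hub inputs are $258/65$ and $114/65$, and the leaf inputs are $-43/65$ and $-19/65$. Again an exponentially stable solution of period 4 coexists with locally stable consensus.

## VI. Conclusion

Both models of [1] admit exponentially stable oscillations on graphs where consensus is locally stable. For double integrators, $\alpha<\beta<\frac32\alpha$ is exactly the range of gains in which such graphs, with auxiliary agents, can stably reproduce every finite list of feasible periodic motions. We have not determined how many auxiliary agents are necessary, or which motions can be prescribed in the neutrally stable case.
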